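# Density Rigidity and Depth Separation for Monotone Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow is trained to match a density, and many different maps have the same density. Architectures are nevertheless often compared by the maps they contain. The distinction matters for the Monotone Flows of Ahn et al.: stacking monotone blocks gives non-monotone maps, yet by Brenier's theorem a single monotone operator already normalizes any density with finite variance. We ask whether stacking gives any new *densities*. In every dimension $n\ge2$, we construct for each Monotone Flow architecture a smooth density that determines it. Every bi-Lipschitz map normalizing this density has all maps of the architecture as limits of its rescalings, up to one fixed matrix. It follows that one block with constant $L'$ reproduces all densities of blocks with constants $L_1,\dots,L_k$ if and only if $\arctan L'\ge\sum_i\arctan L_i$. Hence $k$ equal blocks can be replaced by one exactly when $L<\tan(\pi/4k)$. In the plane every additional block adds densities, and some nearly isometric image of the Gaussian is missed at every depth.

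## 1 Introduction

Normalizing flows [2] describe a distribution by an invertible map that sends it to a Gaussian. Residual and implicit flows [3, 4] obtain invertibility from a Lipschitz bound on each block. Monotone Flows [1] put the bound $L<1$ on the Cayley operator of a monotone map, and Ahn et al. prove that this enlarges the class of maps available to one block. They also point out that compositions of their blocks need not be monotone.

A larger class of maps, however, need not give a larger class of densities. The likelihood is unchanged when a flow is followed by a map that preserves the Gaussian, and for $n\ge2$ these maps form an infinite-dimensional group. Brenier's theorem [5] uses this freedom to make any flow monotone, and convex potential flows [6] are built on that fact. One may therefore suspect that the density of a deep Monotone Flow is always the density of a single block whose constant is closer to $1$.

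We determine exactly when this is true. The main step is to show that, for suitable densities, the whole group of Gaussian-preserving bi-Lipschitz maps helps no more than a single matrix. Our contributions are the following.

- We prove a rigidity theorem that turns inclusions between classes of densities into inclusions between classes of maps (Theorem 1).
- We find the optimal constant of a single block that reproduces all densities of a given deep flow, and the threshold beyond which no such block exists (Theorem 2).
- We show that one, two and three blocks give strictly increasing classes of densities, even when the constants are free. In the plane the hierarchy is infinite (Corollary 3).
- We give a smooth $(1+\varepsilon)$-bi-Lipschitz image of the Gaussian that no monotone bi-Lipschitz map normalizes (Theorem 3). Thus polar factorization fails in the bi-Lipschitz category even if gradients are replaced by general monotone maps.

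## 2 Preliminaries

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $J_F$ for the Jacobian matrix.

**Normalizing flows.** Let $\gamma$ be the standard Gaussian density. A map $F:\mathbb R^n\to\mathbb R^n$ is *$K$-bi-Lipschitz* if it multiplies all distances by factors in $[1/K,K]$. Such a map is onto, and its density is
$$p_F(x)=\gamma(F(x))\,|\det J_F(x)|.$$
We identify densities that agree almost everywhere.

**Monotone blocks.** For $0<L<1$, let $\mathcal M_L$ consist of the maps $\big(\frac{\mathrm{Id}+G}{2}\big)^{-1}-\mathrm{Id}$ with $\mathrm{Lip}(G)\le L$. Write $a=x-x'$ and $b=F(x)-F(x')$. By the computation in [1, Appendix A.6], $F\in\mathcal M_L$ if and only if, for all $x,x'$,
$$|b-a|\le L|b+a|,\quad\text{or equivalently}\quad |b-c_La|\le\rho_L|a|, \tag{1}$$
where $c_L=\frac{1+L^2}{1-L^2}$ and $\rho_L=\frac{2L}{1-L^2}$. The class $\mathcal M_L$ is closed under inversion, and its members are $\frac{1+L}{1-L}$-bi-Lipschitz. Its union over $L$ is the set of all strongly monotone Lipschitz maps [1, Appendix A.7]. In [1], $G$ is also required to be $C^2$. Our separating examples are smooth, so the separations hold under either convention.

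For $\mathbf L=(L_1,\dots,L_k)$, put
$$\mathcal M_{\mathbf L}=\{F_1\circ\dots\circ F_k: F_i\in\mathcal M_{L_i}\},\qquad \mathcal P_{\mathbf L}=\{p_F:F\in\mathcal M_{\mathbf L}\}.$$
Let $\mathcal P^{(k)}$ be the union of $\mathcal P_{\mathbf L}$ over all $\mathbf L\in(0,1)^k$.

**Jacobians of Lipschitz maps.** Besides the theorems of Rademacher and Arzelà–Ascoli, we use three standard facts (see [11] for the first two).

- If uniformly Lipschitz maps converge locally uniformly, their Jacobian matrices and determinants converge weak-$*$ in $L^\infty$.
- The rows of the cofactor matrix of $J_F$ are divergence free in the sense of distributions.
- For a bi-Lipschitz $F$, the sign of $\det J_F$ is almost everywhere the degree of $F$, hence constant.

## 3 Density rigidity

### 3.1 Motivation from linear flows

In [1], the gain from composition is illustrated by applying the rotation through $\pi/3$ twice. The result is not monotone, but its density is just $\gamma$. No linear example does better.

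**Example 1.** Let $F\in\mathcal M_{\mathbf L}$ be linear. Then $F$ has the same density as the positive definite matrix $(F^TF)^{1/2}$. The eigenvalues of this matrix lie in $[1/\Lambda,\Lambda]$, where $\Lambda=\prod_i\frac{1+L_i}{1-L_i}$. By (1) it is a single block with constant $L'$, where
$$\operatorname{artanh}L'=\sum_i\operatorname{artanh}L_i. \tag{2}$$

Rule (2) always gives $L'<1$, and in dimension one it holds for nonlinear flows too. To refute it for $n\ge2$, we need a density that forces *every* bi-Lipschitz normalizing map to rotate.

### 3.2 Description of the rigid density

**Definition 1.** A *zoom* of $f:\mathbb R^n\to\mathbb R^m$ at $(z,r)$, where $r>0$, is a map $y\mapsto r^{-1}f(z+ry)+c$ with $c\in\mathbb R^m$. A set of maps is *zoom-closed* if it is closed under zooms and locally uniform limits. We write $\mathcal Z(f)$ for the set of locally uniform limits of zooms of $f$.

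The class $\mathcal M_L$ is zoom-closed by (1). So is $\mathcal M_{\mathbf L}$: zooms can be taken factor by factor, and limits are handled by Arzelà–Ascoli after translating the inner factors to fix the origin.

**Theorem 1.** *For every $\mathbf L$ there is $F^*\in\mathcal M_{\mathbf L}$, with $C^\infty$ blocks, whose density $p^*_{\mathbf L}=p_{F^*}$ has the following property. If $g$ is bi-Lipschitz and $p_g=p^*_{\mathbf L}$, then there is an invertible matrix $B$ such that*
$$B\circ F\in\mathcal Z(g)\qquad\text{for every }F\in\mathcal M_{\mathbf L}.$$

*Proof.* See Appendices A.1–A.3.

The bi-Lipschitz constant of $g$ is arbitrary. Once a competing model ends with a free linear layer, comparing densities is therefore the same as comparing maps.

**Corollary 1.** *Let $\mathcal B$ be a union of zoom-closed sets of bi-Lipschitz maps, closed under $g\mapsto B\circ g$ for invertible matrices $B$. Then $\mathcal P_{\mathbf L}\subseteq\{p_g:g\in\mathcal B\}$ if and only if $\mathcal M_{\mathbf L}\subseteq\mathcal B$.*

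*Proof.* If $p^*_{\mathbf L}=p_g$ with $g\in\mathcal B$, then $\mathcal M_{\mathbf L}\subseteq B^{-1}\mathcal Z(g)\subseteq\mathcal B$. The converse is immediate. ∎

The theorem also shows that the unstructured Jacobian of a monotone block is needed, however small $L$ is.

**Corollary 2.** *For every $L\in(0,1)$, the one-block density $p^*_L$ is not the density of any bi-Lipschitz gradient map or triangular map.*

*Proof.* For such a map $g$, the Jacobian lies almost everywhere in a proper linear subspace of the matrices. This property passes to $\mathcal Z(g)$. By (1), the linear maps in $B\mathcal M_L$ contain an open set of matrices, a contradiction. ∎

### 3.3 Outline of the proof

The map $h=g\circ(F^*)^{-1}$ preserves the Gaussian, so its Jacobian determinant is almost constant at small scales. We ask how much stretching $h$ can keep at places where the flow has a given derivative $N$, when the flow may add arbitrary fine structure. Call the answer $u(N)$.

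If $u$ depended on $N$, a small periodic perturbation of the flow would force $h$ to stretch neighbouring layers by different amounts. A constant determinant forbids this, so $u$ is constant. An extremal $h$ then attains its Lipschitz constant along a whole line, and hence splits off that direction. It follows that $h$ is nearly affine on a ball where the flow performs any map we prescribe.

## 4 Expressive power

We now compare the density classes. The relevant quantity is an angle.

**Definition 2.** The *turning budget* of $\mathbf L$ is $\theta(\mathbf L)=2\sum_i\arctan L_i$. A *plane rotation* rotates a two-dimensional subspace and fixes its orthogonal complement.

**Lemma 1.** *Let $\theta=\theta(\mathbf L)$.*

1. *For $F\in\mathcal M_{\mathbf L}$, the angle between $x-x'$ and $F(x)-F(x')$ is at most $\theta$.*
2. *Every plane rotation through an angle at most $\theta$ belongs to $\mathcal M_{\mathbf L}$.*
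3. *If $\theta<\pi/2$, then $\mathcal M_{\mathbf L}\subseteq\mathcal M_{\tan(\theta/2)}$.*

*Proof.* See Appendix A.4.

**Theorem 2.** *For all $\mathbf L$, $\mathbf L'$ and $L'\in(0,1)$, the following hold.*

1. *$\mathcal P_{\mathbf L}\subseteq\mathcal P_{L'}$ if and only if $\sum_i\arctan L_i\le\arctan L'$.*
2. *If $p^*_{\mathbf L}\in\mathcal P_{\mathbf L'}$, then $\theta(\mathbf L')\ge\min\{\theta(\mathbf L),\pi\}$. If also $n=2$, then $\theta(\mathbf L')\ge\theta(\mathbf L)$.*
3. *If $\theta(\mathbf L)\ge\pi/2$, then $p^*_{\mathbf L}$ is not the density of any map $A_1\circ F\circ A_2$, where $F$ is a single block and $A_1,A_2$ are invertible affine maps.*

*Proof.* See Appendix A.5.

So the hyperbolic tangent in (2) must be replaced by the ordinary tangent, which reaches $1$ after finitely many blocks.

**Corollary 3.** *All densities of $k$ blocks with constant $L$ belong to $\mathcal P^{(1)}$ if and only if*
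$$L<\tan\frac{\pi}{4k}.$$
*Moreover $\mathcal P^{(1)}\subsetneq\mathcal P^{(2)}\subsetneq\mathcal P^{(3)}$. For $n=2$, we have $\mathcal P^{(k)}\subsetneq\mathcal P^{(k+1)}$ for every $k$.*

*Proof.* The identity is a block, and the turning budgets of $k$ blocks fill the interval $(0,k\pi/2)$. Apply Theorem 2(1) and (2). ∎

The threshold is $\sqrt2-1$ for two blocks. For ten blocks, the depth of the planar experiments in [1], it is about $0.079$.

The obstruction persists for maps of arbitrarily small distortion.

**Theorem 3.** *For every $\varepsilon>0$ there is a smooth $(1+\varepsilon)$-bi-Lipschitz map $F$ such that $p_F\notin\mathcal P^{(2)}$ and $p_F$ is not the density of any monotone bi-Lipschitz map. If $n=2$, then $p_F\notin\mathcal P^{(k)}$ for every $k$.*

*Proof.* See Appendix A.5.

**Remark.** Each $\mathcal P_{\mathbf L'}$ is weakly closed, so a density outside it has positive total variation distance from it. For a fixed $\mathbf L'$, the separating density can also be taken smooth and equal to $\gamma$ outside the unit ball. Both facts are proved in Appendix A.6.

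## 5 Related work

**Expressivity of normalizing flows.** The analyses in [1, 4, 12] concern classes of maps, as does the recent factorization of diffeomorphisms into optimal transport maps [13]. For densities, universal approximation holds when the Lipschitz constants may grow [6, 14, 15].

Lower bounds for bi-Lipschitz flows come from the topology of the support [16] or from regions of very high or low density [17]. They use only the overall Lipschitz constants of the model. They cannot give our separations, where the competitor may have much larger constants than the flow that generates the target. Depth lower bounds are also known for layers with a special form or few parameters [14, 18]. Here a block may be any strongly monotone Lipschitz map.

**Prescribed Jacobians.** The closest work is that of Burago and Kleiner [7] and McMullen [8]. They found densities bounded above and below that are not Jacobians of any bi-Lipschitz map. Their results were extended to Lipschitz regular maps [9] and to Lipschitz maps and sums of Jacobians [10]. The estimate in our Lemma 4 is a version of their key idea: nearly maximal stretching along a thin box conflicts with an oscillating Jacobian.

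These papers prove that solutions do not exist. Theorem 1 treats a density that has bi-Lipschitz solutions and describes what all of them contain. We know of no earlier result of this kind. For gradient maps, Corollary 2 is in line with Wang's counterexamples for the Monge–Ampère equation [19], which do not address general monotone maps.

**Other ingredients.** Slow twists go back to John [20]. Freedman and He [21] studied how many factors are needed to produce a spiral map. Obtaining rigidity from a maximal directional derivative is familiar from differentiability theory [22]. Lemma 1 is an elementary instance of the composition calculus of scaled relative graphs [23].

## 6 Conclusion

We showed that one density of a Monotone Flow architecture determines its whole class of maps up to a linear layer. This gives an exact rule for replacing a deep flow by one block, and depth separations that hold for densities. Whether the hierarchy continues beyond three blocks for $n\ge3$ is left open.

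## References

[1] B. Ahn, C. Kim, Y. Hong, H. J. Kim. Invertible monotone operators for normalizing flows. NeurIPS, 2022. arXiv:2210.08176.

[2] D. Rezende, S. Mohamed. Variational inference with normalizing flows. ICML, 2015.

[3] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. ICML, 2019.

[4] C. Lu, J. Chen, C. Li, Q. Wang, J. Zhu. Implicit normalizing flows. ICLR, 2021.

[5] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. 44, 1991.

[6] C.-W. Huang, R. T. Q. Chen, C. Tsirigotis, A. Courville. Convex potential flows. ICLR, 2021.

[7] D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. Geom. Funct. Anal. 8, 1998.

[8] C. T. McMullen. Lipschitz maps and nets in Euclidean space. Geom. Funct. Anal. 8, 1998.

[9] M. Dymond, V. Kaluža, E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. Geom. Funct. Anal. 28, 2018.

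[10] J. Takáč. Failure of the flat chain conjecture and non-regularity of the prescribed Jacobian equation. arXiv:2506.13718.

[11] B. Dacorogna. *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.

[12] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.

[13] M. Abdelgalil, T. T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180.

[14] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. ICML, 2021.

[15] M. Iske, C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.

[16] R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. ICML, 2020.

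[17] A. Verine, B. Negrevergne, Y. Chevaleyre, F. Rossi. On the expressivity of bi-Lipschitz normalizing flows. ACML, 2022.

[18] Z. Kong, K. Chaudhuri. The expressive power of a class of normalizing flow models. AISTATS, 2020.

[19] X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. Proc. Amer. Math. Soc. 123, 1995.

[20] F. John. Rotation and strain. Comm. Pure Appl. Math. 14, 1961.

[21] M. H. Freedman, Z.-X. He. Factoring the logarithmic spiral. Invent. Math. 92, 1988.

[22] D. Preiss. Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. 91, 1990.

[23] E. K. Ryu, R. Hannah, W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Math. Program. 194, 2022.

---

# Supplementary Material

**Overview.** Appendix A.1 proves a rigidity theorem for maps with constant Jacobian determinant. Appendices A.2 and A.3 deduce Theorem 1, and Appendices A.4–A.6 prove the results of Section 4. Appendix B states the limitations. We write $\mathbb B(z,r)$ for an open ball and identify a matrix with its linear map.

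## A Proofs and derivations

### A.1 Rigidity for constant Jacobian determinants

Let $U\subseteq\mathbb R^{m\times n}$ be open and connected. A *pattern at* $N\in U$ is a map $\Phi=N+\psi$, with $\psi\in C_c^\infty(\mathbb R^n,\mathbb R^m)$, such that $J_\Phi(z)\in U$ for all $z$. By its support we mean that of $\psi$.

Fix $K\ge1$ and a zoom-closed set $\mathcal C$ of maps $(\Phi,h):\mathbb R^n\to\mathbb R^m\times\mathbb R^n$. Assume that, for every member, $\Phi$ is $K$-Lipschitz, $h$ is $K$-bi-Lipschitz, and $\det J_h$ is almost everywhere constant. The constant may depend on $h$.

We call $h$ a *partner of $\Phi$ on* an open set $\Omega$ if $(\Phi',h)\in\mathcal C$ for some $\Phi'$ that equals $\Phi$ on $\Omega$. When $\Omega=\mathbb R^n$ we simply say *partner*.

**Theorem 4.** *Let $A\in U$, and suppose that every pattern at $A$ has a partner. Then one invertible matrix $B$ is a partner of every pattern at $A$.*

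We assume this hypothesis for the rest of A.1. Arzelà–Ascoli and the closedness of $\mathcal C$ give the following principle.

**(C)** *Let $h_j$ be a partner of $\Phi_j$ on $\Omega_j$. Suppose that $\Phi_j\to\Phi$ pointwise on a nonempty open set $\Omega$, and that each point of $\Omega$ lies in $\Omega_j$ for all large $j$. Then a subsequence of $h_j-h_j(0)$ converges locally uniformly to a partner of $\Phi$ on $\Omega$.*

**Lemma 2.** *Every pattern at every $N\in U$ has a partner.*

*Proof.* Let $V\ni A$ be the set of $N\in U$ for which this holds. Fix $\chi\in C_c^\infty$ equal to $1$ on the unit ball, and put $C_\chi=\sup(|\chi|+|z||\nabla\chi|)$. Let $N\in V$ and suppose $C_\chi\|N'-N\|<\operatorname{dist}(N,U^c)$.

If $N'+\psi$ is a pattern, then for small $r$ the map
$$z\mapsto Nz+\chi(z)(N'-N)z+r\psi(z/r)$$
is a pattern at $N$. Its zoom at $(0,r)$ equals $N'+\psi$ on $\mathbb B(0,1/r)$. Letting $r\to0$ and using (C) gives $N'\in V$. Thus $V$ is both open and closed in $U$. ∎

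For a unit vector $v$, let $S_v=\{z:0<\langle v,z\rangle<1\}$. For a pattern $\Phi$ supported in $S_v$, define
$$s(\Phi,v)=\max\{|h(v)-h(0)|: h\text{ is a partner of }\Phi\text{ on }S_v\}.$$
The maximum exists by Lemma 2 and (C). Put
$$u(N,v)=\inf\{s(\Phi,v):\Phi\text{ is a pattern at }N\text{ supported in }S_v\},\qquad u(N)=\max_{|v|=1}u(N,v).$$

For fixed $\psi$, the pairs $(N,v)$ for which $N+\psi$ is a pattern supported in $S_v$ form an open set. By (C), $s(N+\psi,v)$ is upper semicontinuous on that set. Hence $u(N,v)$ is upper semicontinuous, the maximum over $v$ is attained, and $u:U\to[1/K,K]$ is upper semicontinuous.

**Lemma 3.** *Let $T>0$, and let $\Phi$ be a pattern at $N$ supported in the slab $\Omega=TS_v$. Then $\Phi$ has a partner $h$ on $\Omega$ such that*
$$|h(Tv)-h(0)|\ge T\,u(N,v)\qquad\text{and}\qquad\|J_h\|\le u(J_\Phi)\ \text{ a.e. in }\Omega.$$

*Proof.* Let $x\ne y$ be points of $\Omega$ and $e=(y-x)/|y-x|$. Call $(x,y,\lambda)$ *good* if there is $\psi\in C_c^\infty(S_e,\mathbb R^m)$ such that, for every $z\in[x,y]$, the map $J_\Phi(z)+\psi$ is a pattern with $s(J_\Phi(z)+\psi,e)\le\lambda$. Subsegments inherit this property.

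*Step 1: one segment.* Let $(x,y,\lambda)$ be good, let $O\subseteq\Omega$ be an open neighbourhood of $[x,y]$, and let $\varepsilon>0$. For an integer $q\ge1$, put
$$r=\frac{|y-x|}q,\qquad x_i=x+ire,\qquad \eta_q(z)=\sum_{i=0}^{q-1}r\,\psi\Big(\frac{z-x_i}r\Big).$$
The summands are supported in disjoint slabs, within distance $O(r)$ of the points $x_i$. The matrices $J_\Phi(z)+J_\psi(z')$, for $z\in[x,y]$ and $z'\in\mathbb R^n$, form a compact subset of $U$. So for large $q$, the map $\Phi+\eta_q$ is a pattern, $\eta_q$ is supported in $O$, and $|\eta_q|\le\varepsilon$.

We claim that, for large $q$, every partner $h$ of $\Phi+\eta_q$ on $O$ satisfies
$$|h(y)-h(x)|\le(\lambda+\varepsilon)|y-x|. \tag{3}$$
Otherwise, for infinitely many $q$, some partner and some $i$ have $|h(x_{i+1})-h(x_i)|>(\lambda+\varepsilon)r$. Pass to a subsequence with $x_i\to z\in[x,y]$ and zoom at $(x_i,r)$. On $S_e$, the zooms of $\Phi+\eta_q$ converge to $J_\Phi(z)+\psi$. Then (C) gives $s(J_\Phi(z)+\psi,e)\ge\lambda+\varepsilon$, a contradiction.

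*Step 2: many segments.* Since $n\ge2$, there is a countable dense set $D\subset\Omega$ with no three points collinear. List all good triples with $x,y\in D$ and rational $\lambda$.

Consider the first $j$ triples, keeping only the smallest $\lambda$ when a segment is repeated. Distinct segments meet in at most one point. Delete from each segment open intervals of total length at most $1/j$ around the meeting points. What remains is a finite family of pairwise disjoint good segments.

Apply Step 1 to these segments, in disjoint neighbourhoods and with $\varepsilon=1/j$, and add all the perturbations to $\Phi$. We get a pattern $\Phi_j$ at $N$, supported in $\Omega$, with $|\Phi_j-\Phi|\le1/j$. By (3), all its partners on $\Omega$ satisfy
$$|h(y)-h(x)|\le(\lambda+1/j)|y-x|+K/j$$
for the first $j$ triples.

*Step 3: the limit.* Apply the definition of $u(N,v)$ to the zoom of $\Phi_j$ at $(0,T)$. This gives a partner $h_j$ of $\Phi_j$ on $\Omega$ with $|h_j(Tv)-h_j(0)|\ge Tu(N,v)$. By (C) we obtain a partner $h$ of $\Phi$ on $\Omega$ with the same inequality, and with $|h(y)-h(x)|\le\lambda|y-x|$ for every listed triple.

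Let $h$ be differentiable at $z\in\Omega$, let $|e|=1$, and let $\lambda>u(J_\Phi(z),e)$ be rational. By upper semicontinuity of $s$, every triple $(x,y,\lambda)$ with $x,y$ near $z$ and direction near $e$ is good. Since $D$ is dense, $|h(z+te)-h(z)|\le\lambda t$ for small $t>0$. Hence $|J_h(z)e|\le u(J_\Phi(z))$. ∎

The next lemma is the only place in A.1 where the determinant hypothesis is used.

**Lemma 4.** *The function $u$ is constant on $U$.*

*Proof.* We first show that if $\omega$ is smooth and $u-\omega$ has a local maximum at $N$, then the gradient $P=\nabla\omega(N)\in\mathbb R^{m\times n}$ vanishes.

Choose $v$ with $\lambda:=u(N)=u(N,v)$. For some $C_0>0$ and all small $X$,
$$u(N+X)\le\lambda+\langle P,X\rangle+C_0\|X\|^2.$$
Use orthonormal coordinates $z=(t,y)$ with $t=\langle v,z\rangle$. For $H>0$ and $T\in4+2\pi\mathbb N$, $T>4$, let
$$Q=[2,T-2]\times[-H,H]^{n-1}.$$
Choose $\chi\in C_c^\infty(TS_v)$ with $0\le\chi\le1$, $|\nabla\chi|\le1$ and $\chi=1$ on $Q$. For a unit vector $\xi$ and $\zeta\in\mathbb R^m$, set
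$$\Phi(z)=Nz+\chi(z)\,\zeta\sin\langle\xi,z\rangle.$$
Since $\|J_\Phi-N\|\le2|\zeta|$, this is a pattern for all small $\zeta$, uniformly in $H$ and $T$.

Let $h$ be given by Lemma 3, and put $\beta=\langle\zeta,P\xi\rangle$. Almost everywhere on $Q$,
$$\|J_h\|\le\ell:=\lambda+\beta\cos\langle\xi,z\rangle+C_0|\zeta|^2. \tag{4}$$
Let $w$ be the unit vector along $h(Tv)-h(0)$, and put $\sigma=\langle w,\partial_th\rangle\le\ell$. The integral of $\sigma$ along each segment of $Q$ parallel to $v$ is at least $T\lambda-2K(2+\sqrt nH)$. Writing $\operatorname{avg}$ for the mean over $Q$, we have
$$\operatorname{avg}\sigma\ge\lambda-o(1)\qquad(T\to\infty,\ H\text{ fixed}). \tag{5}$$

*Directions $\xi\perp v$.* Take $H=1/n$, so that $\cos\langle\xi,z\rangle\ge1/2$ on $Q$. Take $\zeta=-\delta P\xi$ with small $\delta>0$. Then (4) and (5) give $0\le(-\delta/2+C_0\delta^2)|P\xi|^2$. Hence $P\xi=0$.

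*The direction $\xi=v$.* Now $\ell=\ell_0+\beta\cos t$, where $\ell_0=\lambda+C_0|\zeta|^2$. Take $\zeta$ so small that $1/(2K)\le\ell\le2K$. By (5), the defect $d=\ell-\sigma\ge0$ satisfies
$$\operatorname{avg}d\le C_0|\zeta|^2+o(1).$$
Choose orthonormal target coordinates beginning with $w$, oriented so that the constant $\kappa=\det J_h$ is positive. Then $\kappa\ge K^{-n}$. Write
$$J_h=\begin{pmatrix}\sigma&q_1^T\\ q_2&E\end{pmatrix},\qquad\text{so that}\qquad\kappa=\sigma\det E-q_1^T\operatorname{adj}(E)\,q_2.$$
Applying (4) to the first row and the first column gives $|q_i|^2\le\ell^2-\sigma^2\le4Kd$. Therefore $|\kappa-\ell\det E|\le5K^{n-1}d$, and so
$$|\kappa/\ell-\det E|\le10K^nd. \tag{6}$$

The first row $Y$ of the cofactor matrix of $J_h$ is divergence free, satisfies $|Y|\le K^{n-1}$, and has first entry $\det E$. Mollifying $Y$ and applying the divergence theorem gives
$$\Big|\int_Q\cos t\,\det E\Big|=\Big|\int_Q\langle Y,\nabla\sin t\rangle\Big|\le K^{n-1}\operatorname{area}(\partial Q).$$
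Thus $|\operatorname{avg}(\cos t\det E)|\le nK^{n-1}/H+o(1)$. On the other hand,
$$\Big|\operatorname{avg}\frac{\cos t}{\ell}\Big|=|\beta|\operatorname{avg}\frac{\cos^2t}{\ell\,\ell_0}\ge\frac{|\beta|}{8K^2}.$$
Multiply $\kappa/\ell-\det E$ by $\cos t$, average, and use (6). Letting $T\to\infty$ and then $H\to\infty$ yields
$$|\langle\zeta,Pv\rangle|\le80K^{2n+2}C_0|\zeta|^2$$
for all small $\zeta$. So $Pv=0$, and hence $P=0$.

To finish, take a Frobenius-norm ball with centre $N_1$ and radius $\rho$ whose closure lies in $U$. On it put
$$\omega(N)=\frac{\varepsilon|N-N_1|^2}{\rho^2-|N-N_1|^2}.$$
Since $u$ is bounded and upper semicontinuous, $u-\omega$ attains its maximum in the open ball. By the above, the maximizer is the only critical point of $\omega$, namely $N_1$. Letting $\varepsilon\to0$ shows that $u\le u(N_1)$ on the ball. Exchanging the roles of two nearby points shows that $u$ is locally constant. ∎

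*Proof of Theorem 4.* Write $u\equiv\lambda$, and fix $v$ with $u(A,v)=\lambda$.

*Step 1: a partner that splits.* Let $\Phi$ be any pattern at $A$. For large $T$ it is supported in the slab $|\langle v,z\rangle|<T$. After a translation, Lemma 3 gives a partner on this slab that is $\lambda$-Lipschitz there and sends $\pm Tv$ to points at distance at least $2T\lambda$. It is therefore affine on $[-Tv,Tv]$, with speed $\lambda$.

Let $T\to\infty$ and use (C). We get a $\lambda$-Lipschitz partner $h$ of $\Phi$ and a unit vector $w$ with $h(tv)=\lambda tw$ for all $t$. Consequently
$$\lambda(t-|z-tv|)\le\langle w,h(z)\rangle\le\lambda(|z+tv|-t).$$
As $t\to\infty$, both bounds tend to $\lambda\langle v,z\rangle$. So $h(z+tv)-h(z)$ has component $\lambda t$ along $w$ and length at most $\lambda|t|$. This forces
$$h(z+tv)=h(z)+\lambda tw\qquad\text{for all }z,t. \tag{7}$$

*Step 2: a linear partner.* Fix a pattern $A+\psi$, and let $\varepsilon>0$ be so small that $\operatorname{supp}\psi\subset\mathbb B(0,1/\varepsilon)$.

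The $K$-Lipschitz self-maps of $\mathbb R^n$ fixing the origin form a compact space. For each $(z,r)$, consider those whose origin-fixing zoom at $(z,r)$ is at uniform distance less than $\varepsilon$ from some linear map on $\mathbb B(0,1/\varepsilon)$. These sets are open, and they cover the space by Rademacher's theorem. Choose a finite subcover, indexed by pairs $(z_i,r_i)$.

Choose $t_i$ so that the balls $\mathbb B(z_i+t_iv,r_i/\varepsilon)$ are disjoint, and apply Step 1 to the pattern
$$\Phi(z)=Az+\sum_ir_i\,\psi\Big(\frac{z-z_i-t_iv}{r_i}\Big).$$
By (7), the zooms of its partner at $(z_i,r_i)$ and at $(z_i+t_iv,r_i)$ agree up to constants. For some $i$, the latter zoom is therefore a partner of $A+\psi$ on $\mathbb B(0,1/\varepsilon)$ that is within $\varepsilon$ of a linear map there. Letting $\varepsilon\to0$ and using (C) gives a linear partner of $A+\psi$.

*Step 3: one matrix for all patterns.* The linear partners of a given pattern form a compact set of invertible matrices. Given patterns $A+\psi_1,\dots,A+\psi_q$, let $B_t$ be a linear partner of $A+\sum_i\psi_i(\cdot-itv)$, which is a pattern for large $t$. Zooming at $(itv,1)$ shows that any limit point of $B_t$ as $t\to\infty$ is a partner of every $A+\psi_i$. The finite intersection property completes the proof. ∎

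### A.2 From constant determinants to Gaussian densities

Now let $U$ also be bounded, with $m\ge n$. Suppose that the bottom $n\times n$ blocks of its elements have determinants bounded below by a positive constant, and that the bottom block of $A\in U$ is $I$.

Write $\phi$ for the last $n$ components of $\Phi$. For a pattern at $A$, the map $\phi$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism. It is bi-Lipschitz, with a constant depending only on $U$.

**Lemma 5.** *There is a smooth map $\Phi^*$ with $J_{\Phi^*}\in U$ and $\phi^*$ bi-Lipschitz such that $F^*=(\phi^*)^{-1}$ has the following property. For every bi-Lipschitz $g$ with $p_g=p_{F^*}$, there is an invertible $B$ with $B\circ\phi^{-1}\in\mathcal Z(g)$ for every pattern $\Phi$ at $A$.*

*Proof.* By separability, there is a sequence of patterns $A+\psi_i$ such that every pattern at $A$ is the locally uniform limit of a subsequence. Choose $t_i\ge i$ with $\operatorname{supp}\psi_i\subset\mathbb B(0,t_i)$. Put $z_i=(3i,0,\dots,0)$ and $r_i=1/(i^2t_i)$, and define
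$$\Phi^*(z)=Az+\sum_{i\ge1}r_i\,\psi_i\Big(\frac{z-z_i}{r_i}\Big). \tag{8}$$
The summands are supported in the disjoint balls $D_i=\mathbb B(z_i,i^{-2})$. The map $\phi^*$ sends each $D_i$ onto itself and fixes all other points. It is thus a bi-Lipschitz diffeomorphism.

Suppose $p_g=p_{F^*}$. Then $h=g\circ\phi^*$ is bi-Lipschitz and preserves the Gaussian measure, so
$$\log|\det J_h(z)|=\tfrac12\big(|h(z)|^2-|z|^2\big)\quad\text{a.e.}$$
The right side has oscillation $O(1/i)$ on $D_i$, and the sign of $\det J_h$ is constant.

Let $\mathcal C$ consist of the members of $\mathcal Z((\Phi^*,h))$ whose second component has constant Jacobian determinant. It is zoom-closed by weak-$*$ continuity of determinants, and it satisfies the assumptions of A.1 for some $K$.

The zoom of $\Phi^*$ at $(z_i,r_i)$ equals $A+\psi_i$ on $\mathbb B(0,t_i)$. Every limit of the corresponding zooms of $h$ has constant determinant, by the oscillation bound. Hence every pattern at $A$ has a partner. Theorem 4 gives a matrix $B$ with $(\Phi,B)\in\mathcal C$ for all patterns $\Phi$ at $A$.

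Choose zooms $(\Phi_j,h_j)$ of $(\Phi^*,h)$ that converge to $(\Phi,B)$. Then $g_j=h_j\circ\phi_j^{-1}$ is a zoom of $g$. Since the maps $h_j$ and $\phi_j$ are uniformly bi-Lipschitz, $g_j\to B\circ\phi^{-1}$ locally uniformly. ∎

### A.3 Proof of Theorem 1

Let $U_L=\{M:\|M-c_LI\|<\rho_L\}$. Since $c_L\pm\rho_L=\big(\frac{1+L}{1-L}\big)^{\pm1}$, this ball contains $I$, and its closure lies in $U_{L'}$ whenever $L<L'$. By (1), a smooth map with all Jacobians in $U_L$ belongs to $\mathcal M_L$.

Apply Lemma 5 with $m=kn$, $A=(I,\dots,I)$ and
$$U=\{(N_1,\dots,N_k):N_iN_{i-1}^{-1}\in U_{L_i}\text{ for all }i\},\qquad N_0=I,$$
where the invertible blocks $N_i$ are stacked vertically. The set $U$ is open, bounded and homeomorphic to a product of balls. Each $\det N_i$ is bounded below on it by a positive constant.

Write $\Phi^*=(\phi_1^*,\dots,\phi_k^*)$ and $\phi_0^*=\mathrm{Id}$. Each $\phi_i^*$ is a diffeomorphism, by the argument used for $\phi^*$. The map $\phi_i^*\circ(\phi_{i-1}^*)^{-1}$ has Jacobians in $U_{L_i}$, so its inverse $F_i^*$ is a smooth member of $\mathcal M_{L_i}$. Thus $F^*=F_1^*\circ\dots\circ F_k^*\in\mathcal M_{\mathbf L}$.

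It remains to show that each $F\in\mathcal M_{\mathbf L}$ is a limit of maps $\phi^{-1}$ coming from patterns at $A$. Let $f\in\mathcal M_L$, let $f_\varepsilon$ be its mollification at scale $\varepsilon$, and put
$$\tilde f=\mathrm{Id}+(1-\varepsilon)\,\chi\cdot(f_\varepsilon-\mathrm{Id}).$$
Here $\chi\in C_c^\infty$ satisfies $0\le\chi\le1$ and equals $1$ on $\mathbb B(0,1/\varepsilon)$. Because $\int_0^\infty dr/(1+r)$ diverges, we can make $\sup(1+|z|)|\nabla\chi|$ as small as we wish.

Apart from the term containing $\nabla\chi$, the Jacobian of $\tilde f$ is a convex combination of $I$, with weight at least $\varepsilon$, and a point of $\overline{U_L}$. Such combinations form a compact subset of $U_L$. The remaining term is uniformly small, since $|f_\varepsilon(z)-z|=O(1+|z|)$. So we can arrange $J_{\tilde f}\in U_L$. Moreover $\tilde f$ is the identity outside a compact set, and $\tilde f\to f$ locally uniformly as $\varepsilon\to0$.

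Given $F=F_1\circ\dots\circ F_k$, apply this to each $f_i=F_i^{-1}$ and set $\phi_i=\tilde f_i\circ\dots\circ\tilde f_1$. Then $(\phi_1,\dots,\phi_k)$ is a pattern at $A$, and $\phi_k^{-1}\to F$. Since $\mathcal Z(g)$ is closed, $B\circ F\in\mathcal Z(g)$. ∎

### A.4 Proof of Lemma 1

For nonzero $a,b$, let $\Theta(a,b)=2\arctan\frac{|b-a|}{|b+a|}\in[0,\pi]$. Condition (1) reads $\Theta(a,b)\le2\arctan L$. We have
$$\cos\Theta(a,b)=\frac{2\langle a,b\rangle}{|a|^2+|b|^2}=\int_0^\infty\big\langle\sqrt2e^{-t|a|^2}a,\ \sqrt2e^{-t|b|^2}b\big\rangle\,dt.$$
So $\Theta(a,b)$ is the angle between two unit vectors of a Hilbert space, and it satisfies the triangle inequality. This proves part 3.

If $\Theta(a,b)<\pi/2$, the same formula gives $\cos\Theta(a,b)\le\cos\angle(a,b)$. Hence a block turns each chord by at most $2\arctan L$. Adding these angles proves part 1.

A plane rotation $R$ through $\alpha\in[0,\pi]$ satisfies $\Theta(a,Ra)\le\alpha$. Dividing the angle among the blocks proves part 2. ∎

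### A.5 Proofs of Theorems 2 and 3

Fix a plane, and let $R_\alpha$ be its rotation through $\alpha$. Let $\tau:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$. Fix $x_0$ with $|x_0|=3$, and define the *double twist*
$$W_\alpha(x)=\begin{cases}R_{\alpha\tau(|x|)}\,x,&|x|<1,\\ x_0+R_{-\alpha\tau(|x-x_0|)}(x-x_0),&|x-x_0|<1,\\ x,&\text{otherwise.}\end{cases}$$
Then $W_\alpha\circ W_\beta=W_{\alpha+\beta}$. Each Jacobian of $W_\alpha$ is within $|\alpha|\sup|r\tau'(r)|$ of a plane rotation through an angle at most $|\alpha|$. We can make $\sup|r\tau'(r)|$ arbitrarily small by letting $\tau$ vary slowly in $\log r$.

**Lemma 6.** *Let $B$ be invertible and $\alpha>0$.*

1. *There is a plane rotation $R$ through an angle at most $\alpha$ such that $BR$ turns some vector by at least $\min\{\alpha,\pi\}$.*
2. *If $n=2$ and $B\circ W_\alpha\in\mathcal M_{\mathbf L'}$, then $\theta(\mathbf L')\ge\alpha$.*

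*Proof.* (1) Take $b\ne0$ and a plane containing $b$ and $Bb$. In this plane, rotate $b$ away from $Bb$ through the angle $\alpha$, stopping early if it becomes opposite to $Bb$. Call the result $a$, and let $R$ rotate $a$ back to $b$. The angle between $a$ and $BRa=Bb$ is at least $\min\{\alpha,\pi\}$.

(2) Fix $b\ne0$ with $\tau(|b|)=1$. The vector
$$a(t,\beta)=W_{-\beta}(tx_0+b)-W_{-\beta}(tx_0)$$
never vanishes, so it has a continuous argument on $[0,1]\times[0,\alpha]$. This argument is $\arg b$ for $\beta=0$, is $\arg b-\beta$ for $t=0$, and is $\arg b+\beta$ for $t=1$. Hence $\arg a(t,\alpha)$ increases by $2\alpha$ as $t$ goes from $0$ to $1$.

The map $B\circ W_\alpha$ sends the chord $a(t,\alpha)$ to the fixed vector $Bb$. The sum of the signed angles by which its blocks turn this chord is continuous in $t$, and it equals $\arg Bb-\arg a(t,\alpha)$ modulo $2\pi$. It therefore changes by $2\alpha$ in absolute value. By Lemma 1 it stays in $[-\theta(\mathbf L'),\theta(\mathbf L')]$. ∎

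*Proof of Theorem 2.* We begin with part 2. Suppose $p^*_{\mathbf L}=p_g$ with $g\in\mathcal M_{\mathbf L'}$. Theorem 1 gives
$$B\mathcal M_{\mathbf L}\subseteq\mathcal Z(g)\subseteq\mathcal M_{\mathbf L'}.$$
Lemma 1(1), Lemma 1(2) and Lemma 6(1) yield $\theta(\mathbf L')\ge\min\{\theta(\mathbf L),\pi\}$.

Now let $n=2$ and $0<\alpha<\theta(\mathbf L)$. Write $\alpha=\sum_i\alpha_i$ with $0<\alpha_i<2\arctan L_i$. The rotations through angles at most $\alpha_i$ form a compact subset of $U_{L_i}$. For a slow enough $\tau$ we thus have $W_{\alpha_i}\in\mathcal M_{L_i}$ for all $i$, so $W_\alpha\in\mathcal M_{\mathbf L}$. Lemma 6(2) gives $\theta(\mathbf L')\ge\alpha$, and we let $\alpha\to\theta(\mathbf L)$.

In part 1, sufficiency is Lemma 1(3). Necessity follows from part 2, since $2\arctan L'<\pi$.

For part 3, suppose that $g=A_1\circ F\circ A_2$ has density $p^*_{\mathbf L}$, with $F\in\mathcal M_{L'}$. Absorbing translations into $F$, we may take $A_1,A_2$ linear. Then $\mathcal Z(g)\subseteq A_1\mathcal M_{L'}A_2$. Since $R_{\pm\pi/2}\in\mathcal M_{\mathbf L}$, both matrices $A_1^{-1}BR_{\pm\pi/2}A_2^{-1}$ are strongly monotone. For $b\ne0$ in the plane of rotation, this gives
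$$\langle A_2b,\ A_1^{-1}BR_{\pm\pi/2}\,b\rangle>0$$
for both signs. That is impossible, because $R_{-\pi/2}b=-R_{\pi/2}b$. ∎

*Proof of Theorem 3.* Choose $\delta\in(0,1)$ with $(1-\delta)^{-1}\le1+\varepsilon$. Apply Lemma 5 with $m=n$, $A=I$, and $U$ the open $\delta$-neighbourhood of $SO(n)$, which is connected. The resulting map $F=F^*$ is smooth and $(1+\varepsilon)$-bi-Lipschitz.

For every plane and every $\alpha$, the map $W_{-\alpha}$ is a pattern if $\tau$ is slow enough. So for any bi-Lipschitz $g$ with $p_g=p_F$, the set $\mathcal Z(g)$ contains $B\circ W_\alpha$ for all these twists, with one matrix $B$. Zooming at the origin shows that it also contains $BR$ for every plane rotation $R$.

By Lemma 6(1), some member of $\mathcal Z(g)$ turns a chord by $\pi$. This is impossible if $g$ is monotone or a composition of two blocks. If $n=2$ and $g\in\mathcal M_{\mathbf L'}$, then Lemma 6(2) gives $\theta(\mathbf L')\ge\alpha$ for every $\alpha$, which is also impossible. ∎

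### A.6 Stability and localization

Let $g_j\in\mathcal M_{\mathbf L'}$, and suppose that the measures with densities $p_{g_j}$ converge weakly to a probability measure. Tightness and the uniform Lipschitz bound on $g_j^{-1}$ imply that $g_j^{-1}(0)$ is bounded. Along a subsequence, $g_j\to g\in\mathcal M_{\mathbf L'}$ and $g_j^{-1}\to g^{-1}$ locally uniformly. The limit measure therefore has density $p_g$. Hence $\mathcal P_{\mathbf L'}$ is weakly closed, and in particular closed in total variation.

In (8) we may instead take $z_i=(2^{-i},0,\dots,0)$ and $r_i=2^{-i-2}/t_i$. The balls $\mathbb B(z_i,r_it_i)$ are then disjoint and lie in the unit ball. The map $\Phi^*$ is a uniform limit of patterns. It may fail to be smooth at the origin, but the rest of the proof of Lemma 5 is unchanged, and so are the lower bounds deduced from it.

Suppose the resulting density lies outside $\mathcal P_{\mathbf L'}$. By weak closedness, so does the density given by a long enough partial sum of (8). That density is smooth and equals $\gamma$ outside the unit ball.

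## B Limitations

The proofs use compactness and give no explicit lower bound on the approximation error. The positive distance in Section 4 depends on $\mathbf L'$, and we make no claim that it is uniform as the constants approach $1$. The separating densities have structure at very small scales, and we ran no experiments to test whether the effect appears on natural data. Finally, as in the expressivity analysis of [1], a block ranges over all contractions $G$, so the effect of finite network size is not addressed.
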